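# Metric Entropy Determines the Communication Time of Distributed Coverage on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents on a communication graph who choose from private action sets in order to maximize a coverage objective. The greedy algorithm guarantees half of the optimum. Konda, Grimsman and Marden showed that its communication time under the best ordering is the length of a shortest spanning walk, which is $\Theta(n)$ on every graph. We determine the best time over all algorithms with polynomial-size messages. For every connected graph and every fixed guarantee below $1-1/e$, the optimal time is, up to constant factors, an explicit majorizing-measure functional of the graph distance. One algorithm, based on resource quotas revised at many time scales, attains this time on every graph. The matching lower bound holds on each individual graph and against arbitrary randomized protocols. The optimal time is $\Theta(n)$ on a line, $\Theta(\sqrt n)$ on a square grid, $\Theta(\log^2 n/\log\log n)$ on a bounded-degree expander, and $\Theta(\log n/\log\log n)$ on a star. We also characterize the guarantees that remain possible under shorter deadlines.

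## I. Introduction

In sensor placement, surveillance and task allocation, a team of agents must divide a common set of resources so that little effort is duplicated [2]. Each agent knows its own options and learns about the others through a communication network. A system designer therefore cares about both the quality of the joint decision and the time needed to reach it.

The standard method is the greedy algorithm, in which the agents decide one after another. For submodular objectives it guarantees $1/2$ of the optimum [3]. The continuous greedy algorithm raises this to $1-1/e$ [4], which is the limit for polynomial-time computation unless P = NP [5].

Konda, Grimsman and Marden [1] studied how long the greedy algorithm takes when decisions are relayed over a graph. A poor ordering can cost order $n^2$ hops, while the best ordering follows a shortest spanning walk and costs between $n-1$ and $2n-4$. They observed that the distributed methods with better guarantees were much slower, suggested a tradeoff between time and performance, and left its analysis open. Their work leads to two questions.

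1. On a given network, what is the least time in which any algorithm can secure a given guarantee?
2. Is there a single algorithm that achieves this time on every network?

We answer both questions, up to constant factors, for coverage objectives and their concave generalizations. The answer to the first is

$$
\Gamma(\mathcal G)=\min_{\mu}\max_{i}\sum_{r\ge 0}\psi\!\left(\log\frac1{\mu(B(i,r))}\right),\qquad \psi(s)=\frac{s}{\log(1+s)},\quad\psi(0)=0 .
$$

Here $\mu$ ranges over probability measures on the agents, and $B(i,r)$ is the set of agents within $r$ hops of $i$. Functionals of this form, known as majorizing-measure functionals, govern the suprema of Gaussian processes [6], [8].

For the second question, we give an algorithm that guarantees $1-1/e-\varepsilon$ in $O(\Gamma(\mathcal G)/\varepsilon^2)$ steps. Hence, on any network, a guarantee of $0.63$ costs only a constant factor more time than a guarantee of $0.01$. Since $\Gamma(\mathcal G)\le 2n$, the algorithm is never slower than the best greedy ordering by more than a factor depending on $\varepsilon$. On many networks it is exponentially faster.

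Section II gives the model, and Section III gives the main results and the algorithm. Section IV evaluates $\Gamma$ on standard networks. Section V discusses the class of objectives and earlier work, and Section VI concludes. The longer proofs are in the Appendix.

## II. Model

The agents $\mathcal I=\{1,\dots,n\}$, with $n\ge2$, are the vertices of a connected undirected graph $\mathcal G$. We write $d$ for the graph distance, $D$ for the diameter, and $B(i,r)=\{j:d(i,j)\le r\}$ for real $r\ge0$. Logarithms are natural.

There is a finite set $\mathcal R$ of resources with weights $w_u\ge0$. Agent $i$ has a finite action set $\mathcal A_i$. An action is a vector $a_i\in(\{0\}\cup[1/n,1])^{\mathcal R}$, and the zero action is always available. The objective is

$$
\mathrm W(a)=\sum_{u\in\mathcal R}w_u\min\Big\{1,\sum_{i\in\mathcal I}a_i(u)\Big\},\tag{1}
$$

and its maximum is $\mathrm{OPT}$. When the actions are $0/1$ vectors, this is weighted coverage.

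The graph, the resources and the weights are public, while $\mathcal A_i$ is known only to agent $i$. A *protocol* runs for steps $t=1,\dots,T$. At each step, every agent reads the messages sent to it at the previous step and sends one message to each neighbor. At step $T$ every agent selects an action. Shared and private randomness are allowed. As in [1], local computation takes no time.

Messages are arbitrary bit strings whose length is bounded by a polynomial in $|\mathcal R|$. The polynomial may depend on the graph. A message can thus carry polynomially many actions, whereas a greedy message carries at most $n$. Some bound is necessary, since otherwise the agents could exchange their entire action sets.

A protocol has *guarantee* $\rho$ if $\mathbb E\,\mathrm W(a)\ge\rho\,\mathrm{OPT}$ on every instance. The quantity of interest is

$$
T_\rho(\mathcal G)=\min\{T:\text{ some }T\text{-step protocol on }\mathcal G\text{ has guarantee }\rho\}.
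$$

## III. Main Results on Communication Time

### A. Motivating Example

On the complete graph, the greedy algorithm takes $n$ steps although every message arrives in one. Letting all agents decide at once does not help, because they may all select the same resource.

Suppose instead that each agent proposes a fractional action at every step and finally plays the average of its proposals. Fix a resource. Give agent $i$ a share $\sigma_i$ of it, initially $1/n$, and require its proposed load $y_i$ to be at most $K\sigma_i$. After each step, replace $\sigma_i$ by $(\sigma_i+y_i)/(1+\sum_j y_j)$.

The total load in one step is at most $K$, so simultaneous proposals interfere little when $K$ is much smaller than $T$. On the other hand, an agent that reaches its cap on a lightly used resource has its share multiplied by about $K$. This can happen only about $\log n/\log K$ times. Taking $K\approx\sqrt T$ suggests that $T\approx\log n/\log\log n$ steps are enough.

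On a general graph, nearby agents can revise their shares quickly, while distant groups can do so only slowly. The time should therefore be a sum over distance scales, in which each scale is charged according to the number of groups that it separates.

### B. Communication Time on an Arbitrary Network

For a probability measure $\mu$ on $\mathcal I$, put $s(i,r)=\log(1/\mu(B(i,r)))$. For $\alpha\ge1$, define

$$
\psi_\alpha(s)=\begin{cases}s/\log(\alpha+s),& s>\log\alpha,\\ 0,& s\le\log\alpha,\end{cases}
\qquad
\Gamma_\alpha(\mathcal G)=\min_\mu\max_{i\in\mathcal I}\int_0^\infty\psi_\alpha(s(i,r))\,dr .\tag{2}
$$

The minimum exists by lower semicontinuity, and a minimizer has full support. The functional of the Introduction is $\Gamma=\Gamma_1$. Larger values of $\alpha$ will describe weaker guarantees.

We use three elementary facts. The function $\psi_\alpha(s)$ is nondecreasing in $s$ and nonincreasing in $\alpha$. It exceeds $1/2$ whenever it is nonzero. Finally, $1\le\psi_1(s)\le1+s$ for $s>0$. The last fact gives

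$$
D\le\Gamma(\mathcal G)\le 2n,
$$

where the upper bound uses the uniform measure and $|B(i,r)|\ge r+1$ for integers $r<n$.

**Theorem 1.** *There is an absolute constant $C$, and for each $0<\rho<1-1/e$ there is a constant $c_\rho>0$, such that every connected graph $\mathcal G$ satisfies*

$$
c_\rho\,\Gamma(\mathcal G)\;\le\;T_\rho(\mathcal G)\;\le\;\frac{C\,\Gamma(\mathcal G)}{(1-1/e-\rho)^2}.
$$

*The lower bound already holds for unweighted coverage.*

*Proof.* See Appendix D. ∎

### C. A Distributed Algorithm that is Time-Optimal

The algorithm has two parameters, $\alpha\ge1$ and $\varepsilon$, where $1/\varepsilon\ge10$ is an integer. Theorem 1 uses $\alpha=1$. Let $\mu$ attain the minimum in (2), let $\bar\alpha=\max\{\alpha,2\}$, and let $J$ be the least positive integer with $8^J\ge64\Gamma_\alpha$. For $0\le j\le J$ set

$$
\tau_j=8^{J-j},\qquad r_j=\tau_j/32,\qquad h_j=\log(2^j\bar\alpha),\qquad K_j=6\cdot2^j\bar\alpha .
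$$

The algorithm runs for $T=M\tau_0$ steps, where $M=\varepsilon^{-2}$.

**Cells.** We partition the agents into nested *cells* of levels $0,\dots,J$. To form level $j$, split each cell of level $j-1$ (or $\mathcal I$, if $j=0$) as follows. Among its unassigned agents, choose a center $v$ maximizing $\mu(B(v,r_j))$. Form a cell from its unassigned agents within distance $2r_j$ of $v$, and repeat.

For $j\ge1$, give the children $c$ of each cell initial shares $\sigma_c^0$ that sum to one and are proportional to $\mu(B(v_c,r_j))$, where $v_c$ is the center of $c$. The cells have three properties.

- **(C1)** A level-$j$ cell has diameter at most $\tau_j/8$. In particular, level-$J$ cells are single agents.
- **(C2)** If agent $i$ lies in a cell $c$ of level $j\ge1$, then $\log(1/\sigma_c^0)\le s(i,r_j)$.
- **(C3)** There are at most $\alpha$ cells of level $0$.

Property (C1) is immediate. The balls of radius $r_j$ around sibling centers are disjoint, so $\sigma_c^0\ge\mu(B(v_c,r_j))\ge\mu(B(i,r_j))$, which is (C2). For (C3), note that $s(i,r_0)>\log\alpha$ would make the integral in (2) exceed $r_0/2\ge\Gamma_\alpha$. Hence the disjoint balls around the level-$0$ centers each have measure at least $1/\alpha$.

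**Quotas.** Divide time into consecutive *level-$j$ windows* of $\tau_j$ steps. For a window $I$, we write $I\pm2$ for the window of the same level that comes two later or two earlier. The following variables are kept separately for each resource, whose name we suppress.

- $y_i(t)$ is the load proposed by agent $i$ at step $t$.
- $y_C(I)$ is the average of $\sum_{i\in C}y_i(t)$ over $t\in I$.
- $b_C(I)>0$ is the *allowance* of a level-$j$ cell $C$ in a level-$j$ window $I$. At level $0$ it is always $1/\varepsilon$.
- $\sigma_c(I')$ is the share of a child cell $c$ in a window $I'$ of its level. It equals $\sigma_c^0$ in the first two such windows of the run.

Let $C$ and $I$ have level $j<J$. For each child $c$ of $C$ and each of the eight level-$(j+1)$ subwindows $I'$ of $I$, set

$$
b_c(I')=\sigma_c(I')\,b_C(I),\qquad
\sigma_c(I'+2)=\frac{b_c(I')+y_c(I')}{b_C(I)+y_C(I')} .\tag{3}
$$

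The shares of the children always sum to one. The cell $C$ is *closed* during $I'$ if

$$
\sum_{I''\subset I,\ I''\le I'-2}y_C(I'')\ \ge\ 4K_j\,b_C(I),\tag{4}
$$

where $I''$ ranges over subwindows. The *cap* $\kappa_i(t)$ is $0$ if some cell containing $i$ is closed at step $t$. Otherwise it is $K_J\,b_{\{i\}}(t)$.

Each level-$0$ cell $C$ also tracks its accumulated load

$$
x^m=\frac1T\sum_{t\le m\tau_0}\ \sum_{i\in C}y_i(t),\qquad x^m=0\text{ for }m\le0 .
$$

Let $P_i$ be the set of nonnegative vectors dominated by a convex combination of actions in $\mathcal A_i$, and let $1/\delta=\lceil K_Jn|\mathcal R|/\varepsilon^2\rceil$.

> **Algorithm 1: Continuous Greedy with Nested Quotas** (agent $i$)
>
> At each step $t$, lying in the $m$-th level-$0$ window:
>
> 1. Compute the caps $\kappa_i(t)$ from (3) and (4), and set $g_u=w_ue^{-x^{m-2}(u)}$.
> 2. Find $\hat y_i(t)$ maximizing $\langle g,y\rangle$ subject to $y\in P_i$ and $y\le\kappa_i(t)$.
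> 3. Obtain $y_i(t)$ by rounding each coordinate down to a multiple of $\delta$ times its cap. The vector of integer multipliers is the agent's *report*.
> 4. Send this report, and every report just received for the first time, to all neighbors.
>
> At the end of step $T$, independently draw an action from a distribution on $\mathcal A_i$ whose mean dominates $\frac1T\sum_ty_i(t)$.

The algorithm respects the delays of the network. A level-$j$ cell uses the loads of a subwindow only after $\tau_{j+1}$ further steps, and by (C1) all its members then hold the relevant reports. The same applies to $x^{m-2}$. By the triangle inequality, an agent that holds a report also holds every report its author had seen. It can therefore recompute the author's caps and decode the loads. A message contains at most $n$ reports, for a total of $O(n|\mathcal R|\log(\alpha n|\mathcal R|/\varepsilon))$ bits.

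The next proposition is the core of the analysis. It shows that the quotas prevent surges in the total load and yet rarely restrict any one agent. Call step $t$ *tight* for an agent and a resource if $y_i(t)=\kappa_i(t)$.

**Proposition 1.** *Fix a resource. For any loads satisfying $0\le y_i(t)\le\kappa_i(t)$, the following hold.*

*(a) Every cell $C$ and window $I$ of level $j$ satisfy $y_C(I)\le K_j\,b_C(I)$.*

*(b) For every agent and every $0\le m\le M$, at most $2\varepsilon Tx^m+11\tau_0$ of the first $m\tau_0$ steps are tight.*

*Proof.* (a) We use downward induction on $j$. For $j=J$ the claim follows from the cap. For $j<J$, write $b=b_C(I)$. Summing over the children shows that $y_C(I')\le K_{j+1}b=2K_jb$ in every subwindow. Let $I'$ be the last subwindow in which $C$ is not closed. The subwindows up to $I'-2$ contribute less than $4K_jb$ in total. The remaining ones up to $I'$ contribute at most $4K_jb$, and later ones contribute nothing. Dividing by eight proves the claim.

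(b) Let $C_0\supseteq\dots\supseteq C_J=\{i\}$ be the cells of the agent, and consider only the first $m\tau_0$ steps. For $j<J$, let $n_j$ count the steps at which $C_j$ is closed. Let $n_J$ count the tight steps with a positive cap. There are at most $\sum_jn_j$ tight steps. Define

$$
A_j=\sum_{I\text{ of level }j}\tau_j\log\Big(1+\frac{y_{C_j}(I)}{b_{C_j}(I)}\Big)\ge0 .
$$

Then $A_J\ge n_J\log(1+K_J)\ge n_Jh_J$.

Now fix $j<J$ and a level-$j$ window $I$. Write $b=b_{C_j}(I)$ and $v=y_{C_j}(I)/b$, and let $\beta<1$ be the fraction of $I$ during which $C_j$ is closed. If $\beta>0$, then (4) gives $v\ge K_j/2$, so $\log(1+v)\ge h_j+1$. The load is zero in closed subwindows. Jensen's inequality over the other subwindows therefore gives

$$
\begin{aligned}
\frac18\sum_{I'\subset I}\log\Big(1+\frac{y_{C_j}(I')}b\Big)
&\le(1-\beta)\log\Big(1+\frac v{1-\beta}\Big)\\
&\le(1-\beta)\log(1+v)+\beta\ \le\ \log(1+v)-\beta h_j .
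\end{aligned}\tag{5}
$$

This also holds when $\beta=0$. For the child $c=C_{j+1}$, rule (3) can be written as

$$
1+\frac{y_c(I')}{b_c(I')}=\frac{\sigma_c(I'+2)}{\sigma_c(I')}\Big(1+\frac{y_{C_j}(I')}b\Big).
$$

Take logarithms and sum over all level-$(j+1)$ windows. The share terms telescope to at most $2\log(1/\sigma_c^0)$. By (5) and (C2),

$$
A_{j+1}\le A_j-h_jn_j+2\tau_{j+1}\,s(i,r_{j+1}).
$$

Divide by $h_j$, sum over $j<J$, and add $n_J\le A_J/h_J$. For $j\ge1$ the coefficient of $A_j$ is $1/h_j-1/h_{j-1}\le0$. Hence

$$
\sum_{j=0}^Jn_j\le\frac{A_0}{h_0}+64\sum_{j=1}^Jr_j\,\frac{s(i,r_j)}{h_{j-1}} .\tag{6}
$$

Since $A_0\le\varepsilon Tx^m$ and $h_0>1/2$, the first term is at most $2\varepsilon Tx^m$.

For the second term, write $s=s(i,r_j)$. We claim that $s/h_{j-1}\le1+9\psi_\alpha(s)$. This is clear if $s\le\log\alpha$. Otherwise, $\psi_\alpha(s)\le\Gamma_\alpha/r_j\le8^j$, so $z=\alpha+s$ satisfies $z\le\alpha+8^j\log z\le\alpha+8^j\sqrt z$. It follows that

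$$
z\le(\sqrt\alpha+8^j)^2\le4\cdot64^j\alpha\le(2^{j-1}\bar\alpha)^9 .
$$

Thus $\log z\le9h_{j-1}$, which proves the claim.

Finally, $\sum_{j\ge1}r_j\le r_0/7$. Comparing with the integral in (2) over the intervals $[r_j/8,r_j]$ gives $\sum_{j\ge1}r_j\psi_\alpha(s(i,r_j))\le\frac87\Gamma_\alpha\le\frac47r_0$. The second term of (6) is therefore at most $64\cdot\frac{37}7r_0\le11\tau_0$. ∎

**Proposition 2.** *Algorithm 1 takes at most $\varepsilon^{-2}\max\{8,512\Gamma_\alpha\}$ steps. For $\alpha=1$, it has guarantee $1-1/e-30\varepsilon$. For $\alpha\ge2$ and $\varepsilon=1/10$, it has guarantee $1/(5\alpha^2)$.*

*Proof.* See Appendix A. ∎

### D. Shorter Deadlines

By Theorem 1, a deadline much shorter than $\Gamma(\mathcal G)$ forces a small guarantee. The functionals $\Gamma_\alpha$ determine how small, up to a constant factor in the time and a constant power in the guarantee.

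**Theorem 2.** *There is an absolute constant $C$ such that, for every connected graph $\mathcal G$ and every $0<\rho\le1/20$,*

$$
\frac1{375}\,\Gamma_{(13/\rho)^4}(\mathcal G)\;\le\;T_\rho(\mathcal G)\;\le\;C\big(1+\Gamma_{(5\rho)^{-1/2}}(\mathcal G)\big).
$$

*Proof.* See Appendix D. ∎

Here $\rho$ may depend on $n$. On the complete graph, for example, $\Gamma_\alpha=\log n/\log(\alpha+\log n)$ for $\alpha<n$.

## IV. Network Examples

Three estimates suffice to evaluate $\Gamma$ on many networks. First, the uniform measure gives $\Gamma\le D\,\psi_1(\log n)$.

Second, suppose that every ball of integer radius $r$ contains at most $n^{1-c}$ agents. Then $\sum_i\mu(B(i,r))\le n^{1-c}$ for every $\mu$, so some agent has $s(i,r)\ge c\log n$. Hence $\Gamma\ge(r+1)\,\psi_1(c\log n)$.

Third, suppose that the graph has doubling dimension $k\ge1$, so that $2^{kj}$ balls of radius $2^{-j}D$ cover it. For each $j\ge1$, spread mass $2^{-j}$ evenly over their centers. Then $s(i,r)\le(k+1)j$ for $r\ge2^{-j}D$, and integration gives $\Gamma=O(kD)$.

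For any fixed $0<\rho<1-1/e$, Theorem 1 now yields the following times. The best greedy ordering takes $\Theta(n)$ steps in every row.

| Network | $T_\rho(\mathcal G)$ |
|---|---|
| Line | $\Theta(n)$ |
| Grid of fixed dimension $k$ with equal sides | $\Theta(n^{1/k})$ |
| Bounded doubling dimension | $\Theta(D)$ |
| Bounded degree with $D=O(\log n)$, or the hypercube | $\Theta(\log^2n/\log\log n)$ |
| Bounded diameter, such as a star or complete graph | $\Theta(\log n/\log\log n)$ |
| Clique with one path attached | $\Theta(D+\log n/\log\log n)$ |

For the last row, spread half of the mass over the clique and half over the path. With a path of length $\log n$, this graph has the same order of size and diameter as an expander, but its optimal time is only $\Theta(\log n)$. Thus $n$ and $D$ alone do not determine the answer.

## V. Submodular Maximization

The objectives (1) are normalized, monotone and submodular. They include the resource allocation objectives $\sum_uW_u(k_u)$, where $k_u$ agents select resource $u$ and $W_u$ is concave and nondecreasing with $W_u(0)=0$. Indeed, on $\{0,\dots,n\}$ such a function is a nonnegative combination of the functions $\min\{1,k/l\}$ for $l=1,\dots,n$.

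The results also apply to probabilistic coverage, $\sum_uw_u(1-\prod_i(1-a_i(u)))$, with the same action vectors. This objective is at most (1), and the rounding bound (7) below holds for it.

The lower bounds apply to every class of objectives that contains coverage. The upper bounds use the resource representation, and we do not prove them for a general submodular function given by a value oracle.

### A. Comparison with Other Distributed Algorithms

The ordering algorithm of [1] guarantees $1/2$ within $2n-2$ hops. The consensus methods of [9], [10] approach $1-1/e$, but their bounds require at least order $n^2$ steps, as discussed in [1]. The algorithms of [11], [12] use only information about neighbors, and their guarantees depend on the topology. All of these methods handle general submodular objectives. The method of [1] also uses only one link per step, so it can generate much less total traffic than Algorithm 1.

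The closest lower bounds concern models with a central coordinator. For maximum $k$-coverage, Assadi and Khanna [13] showed that a communication-efficient constant approximation requires $\Omega(\log k/\log\log k)$ rounds. They also gave a protocol whose number of rounds is logarithmic in the number of sets. Related bounds for matching and auctions appear in [14]–[16]. These models have no notion of distance. Simulating a coordinator by flooding multiplies the number of rounds by $D$, and Section IV shows that this is suboptimal on grids. Theorem 1 is instead a statement of universal optimality in the sense of [17]: on each graph, the algorithm competes with the best protocol designed for that graph.

Several ingredients of the proofs have earlier sources. The outer loop is continuous greedy [4]. Multiplicative limits on loads appear in [18], and (3) is a proportional response rule [19]. Entropy potentials along a tree and updates at several time scales appear in [20] and [21]. A saving of a $\log\log$ factor through large multiplicative steps appears in [22].

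In the lower bound, hiding one relevant subinstance among many follows [13], [15], [16]. The information argument is a round elimination for pointer jumping [23], [24]. Lemma 1 adapts Talagrand's partitioning scheme [6] to a functional defined by trees, as Guédon and Zvavitch [7] did for Gaussian processes; see also [8]. The new elements are the nested quota rule with its analysis in Proposition 1, and hard instances whose branching is matched to the distances of the given graph.

## VI. Conclusion

We have determined, up to constant factors, the time that agents on an arbitrary undirected network need in order to solve a coverage problem to any fixed guarantee below $1-1/e$. Spanning walks govern the greedy algorithm, while the majorizing-measure functional $\Gamma$ governs the problem itself. It remains open whether the same functional is correct for general submodular objectives, and what replaces it when links are directed or carry only a few actions per step.

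## Appendix

### A. Proof of Proposition 2

The time bound follows from the choice of $J$. Fix a level-$0$ cell $C$, and let $\mathrm{OPT}_C$ be the optimum when all agents outside $C$ take the zero action. By reducing the coordinates of an optimal solution, choose $y_i^*\in P_i$ for $i\in C$ so that $y^*=\sum_iy_i^*$ satisfies $y^*\le\mathbf 1$ and $\langle w,y^*\rangle=\mathrm{OPT}_C$.

Put $F_m=\sum_uw_u(1-e^{-x^m(u)})$. The final draws are independent, so

$$
\mathbb E\,\mathrm W(a)\ge\sum_uw_u\Big(1-\prod_{i\in C}\big(1-\mathbb E\,a_i(u)\big)\Big)\ge F_M .\tag{7}
$$

*One step.* Consider a step $t$ in window $m$. Rounding does not change which coordinates are tight. Let $\tilde y_i$ equal $y_i^*$ on the coordinates that are not tight for agent $i$, and $0$ elsewhere. For small $\eta>0$, the point $(1-\eta)\hat y_i(t)+\eta\tilde y_i$ is feasible in line 2. Hence $\langle g,\hat y_i(t)\rangle\ge\langle g,\tilde y_i\rangle$.

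On each resource, the caps of the agents in $C$ sum to at most $K_J/\varepsilon$. Every resource used by one of their actions has $w_u\le n\,\mathrm{OPT}_C$. Rounding therefore reduces $\sum_i\langle g,\hat y_i(t)\rangle$ by at most $\delta K_Jn|\mathcal R|\,\mathrm{OPT}_C/\varepsilon\le\varepsilon\,\mathrm{OPT}_C$.

Also, $y^*\le\mathbf 1$ implies $\langle g,y^*\rangle\ge\mathrm{OPT}_C-F_{m-2}\ge\mathrm{OPT}_C-F_{m-1}$. Summing over the agents and over the steps of window $m$ gives

$$
G_m:=\langle g,x^m-x^{m-1}\rangle\ge\frac{\mathrm{OPT}_C-F_{m-1}}M-L_m,\tag{8}
$$

where

$$
L_m=\frac{\varepsilon\,\mathrm{OPT}_C}M+\frac1T\sum_{t\text{ in window }m}\ \sum_{i\in C}\sum_ug_u\,y_i^*(u)\,\mathbf 1[t\text{ is tight for }i,u].
$$

*Total loss.* Fix $i$ and $u$, and write

$$
e^{-x^{m-2}(u)}=\int_0^\infty e^{-\lambda}\,\mathbf 1[x^{m-2}(u)\le\lambda]\,d\lambda .
$$

For a given $\lambda$, let $m'\le M$ be the largest index with $x^{m'}(u)\le\lambda$. The indicator vanishes after window $m'+2$. By Proposition 1(b), at most $2\varepsilon T\lambda+13\tau_0$ steps up to the end of that window are tight. Divide by $T$, integrate, and sum with the weights $w_uy_i^*(u)$. This gives

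$$
\sum_{m=1}^ML_m\le(3\varepsilon+13\varepsilon^2)\,\mathrm{OPT}_C .\tag{9}
$$

By Proposition 1(a), every coordinate of $x^m-x^{m-1}$ is at most $\Delta=K_0/(\varepsilon M)=6\bar\alpha\varepsilon$.

*The case $\alpha=1$.* By (C3), $C=\mathcal I$. Put $\theta=e^{-2\Delta}\ge1-24\varepsilon$. Concavity gives

$$
F_m-F_{m-1}\ge\sum_uw_ue^{-x^m(u)}\big(x^m(u)-x^{m-1}(u)\big)\ge\theta G_m .
$$

By (8), $\mathrm{OPT}-F_m\le(1-\theta/M)(\mathrm{OPT}-F_{m-1})+L_m$. Iterating and using (9),

$$
\mathrm{OPT}-F_M\le(e^{-\theta}+3\varepsilon+13\varepsilon^2)\,\mathrm{OPT}\le(1/e+30\varepsilon)\,\mathrm{OPT}.
$$

*The case $\alpha\ge2$ and $\varepsilon=1/10$.* By (C3) and subadditivity, we may choose $C$ with $\mathrm{OPT}_C\ge\mathrm{OPT}/\alpha$. Since $1-e^{-z}\ge z/(1+z)$ for $z\ge0$,

$$
F_m-F_{m-2}\ge\sum_ug_u\big(1-e^{-(x^m(u)-x^{m-1}(u))}\big)\ge\frac{G_m}{1+\Delta}.
$$

Summing over $m$ and using (8) and (9) gives $2(1+\Delta)F_M\ge0.57\,\mathrm{OPT}_C-F_M$. Since $\Delta=0.6\alpha$, we obtain $F_M\ge0.57\,\mathrm{OPT}_C/(3+1.2\alpha)\ge\mathrm{OPT}/(5\alpha^2)$.

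In both cases, (7) completes the proof. ∎

### B. Packing Trees

Fix integers $T\ge1$ and $q\ge4$. For $j\ge0$, put $\ell_j=2^{-j}T$ and $k_j=2^jq^2$.

We define *packing trees* recursively. A single agent is a packing tree of length $0$. Given $k_j$ packing trees whose leaf sets are at pairwise distance at least $\ell_j$, we may join them under a new root, which is said to have *separation* $\ell_j$. The length of the resulting tree is $\ell_j$ plus the least length of the joined trees.

For nonempty $X\subseteq\mathcal I$, let $S(X)$ be the greatest length of a packing tree with leaves in $X$. The function $S$ is monotone under inclusion. If nonempty sets $X_1,\dots,X_l$ are at pairwise distance at least $\ell_j$, then

$$
S(X_1\cup\dots\cup X_l)\ge\ell_j\Big\lfloor\frac{\log l}{\log k_j}\Big\rfloor+\min_{l'\le l}S(X_{l'}).\tag{10}
$$

To see this, let $p$ be the integer part in (10). Attach optimal trees for $k_j^p$ of the sets to the leaves of a complete $k_j$-ary tree of depth $p$.

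**Lemma 1.** *If $S(\mathcal I)<T$, then $\Gamma_{q^4}(\mathcal G)\le375\,T$ and $D\le7q^2T$.*

*Proof.* We build nested partitions at levels $j=0,1,\dots$, stopping at the first level with $6\ell_j<1$. To form level $j$, split each part of level $j-1$ (or $\mathcal I$, if $j=0$) as follows. Choose an unassigned agent $v$ of the part that maximizes $S(B(v,\ell_j))$. Form a new part from its unassigned agents within distance $3\ell_j$ of $v$, and repeat. Parts of level $j$ have diameter at most $6\ell_j$, so the last parts are single agents.

Define $\mu$ by dividing the mass of each part among its children, with the $l$-th child receiving weight proportional to $1/(l(l+1))$. These weights sum to at most one, so that child receives at least this fraction of its parent's mass.

Fix an agent $i$, and suppose that its level-$j$ part is the $l_j$-th child of its parent. Put $e_j=\log(l_j(l_j+1))$, with $e_j=0$ beyond the last level. Then

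$$
s(i,r)\le E_j:=e_0+\dots+e_j\qquad\text{for }r\ge6\ell_j .\tag{11}
$$

Let $S_j=S(B(i,\ell_j))$ for $j\ge0$, and let $S_j=S(\mathcal I)$ for $j<0$. Consider the balls of radius $\ell_j$ around the first $l_j$ centers chosen in the parent of $i$'s part. They are at pairwise distance more than $\ell_j$. Each has $S$-value at least $S_j$, because $i$ was unassigned when its center was chosen. For $j\ge4$, they all lie in $B(i,13\ell_j)\subseteq B(i,\ell_{j-4})$. Thus (10) gives

$$
\ell_jp_j\le S_{j-4}-S_j,\qquad p_j=\lfloor\log l_j/\log k_j\rfloor .\tag{12}
$$

For $j=0$, this forces $p_0=0$ for every agent. Hence there are fewer than $q^2$ parts of level $0$, and $e_0\le\log q^4$. A shortest path meets each of these parts in at most $6T+1$ vertices, so $D\le7q^2T$.

Since $l_j+1\le k_j^{p_j+1}$, we have $e_j\le2(p_j+1)\log k_j$. Summing (12) over the levels gives

$$
\sum_{j\ge0}\frac{\ell_je_j}{\log k_j}\le2\sum_{j\ge0}\ell_j+8S(\mathcal I)\le12T .
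$$

The numbers $k_j$ increase, and $\sum_{j\ge j'}\ell_j=2\ell_{j'}$. Exchanging the order of summation therefore gives $\sum_j\ell_jE_j/\log k_j\le24T$.

Let $\alpha=q^4$. If $s>2^{j/2}$, then $\log k_j\le\frac52\log(\alpha+s)$. Otherwise, $\psi_\alpha(s)\le s\le2^{j/2}$. In both cases,

$$
\psi_\alpha(s)\le2^{j/2}+\frac{5s}{2\log k_j}.
$$

By (11), the integrand in (2) vanishes for $r\ge6T$. Splitting the remaining range into the intervals $[6\ell_j,6\ell_{j-1})$ gives

$$
\int_0^\infty\psi_\alpha(s(i,r))\,dr\le\sum_{j\ge1}6\ell_j\Big(2^{j/2}+\frac{5E_j}{2\log k_j}\Big)\le15T+360T .\qquad∎
$$

### C. Hard Instances

**Lemma 2.** *If $S(\mathcal I)\ge T$, then no $T$-step protocol has a guarantee greater than $12/q$, even for unweighted coverage.*

*Proof.* Take a packing tree of length at least $T$. On each path from the root, find the first node whose proper ancestors have total separation at least $T$, and replace its subtree by one of its leaves. Every root-to-leaf path now has total separation in $[T,2T)$. Write $k(z)$ for the number of children of a node $z$. Since $1/k_j=\ell_j/(q^2T)$, the internal nodes of each such path satisfy

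$$
\sum_z1/k(z)\le2/q^2 .\tag{13}
$$

Fix a protocol, and encode its messages with a common length $\Lambda\ge1$ that is polynomial in $|\mathcal R|$. At most $L=n^2T\Lambda$ bits are sent in total. Put $N=4q^2n^2L$, and take $|\mathcal R|$ large enough that $|\mathcal R|\ge q^2n^3\log N$.

**Step 1: a random instance.** An *address* of a node at depth $h$ is a sequence $\xi\in[N]^h$. For each node $z$ and address $\xi$ we construct a set $U(z,\xi)\subseteq\mathcal R$. The set at the root is $\mathcal R$. Given $U(z,\xi)$ for a node $z$ with $k$ children, make the following independent choices.

- Label each resource of $U(z,\xi)$. It receives the name of any given child with probability $1/(k+q-1)$, and the label *shared* with probability $(q-1)/(k+q-1)$.
- For each child $z'$, draw a uniform *pointer* $f(z',\xi)\in[N]$. Let $V(z',\xi)$ be the set of resources labeled $z'$ or shared.
- For $m=f(z',\xi)$, let $U(z',\xi m)$ be the set of resources labeled $z'$. For every other $m\in[N]$, let $U(z',\xi m)$ contain each element of $V(z',\xi)$ independently with probability $1/q$.

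The actions of a leaf $i$ are the empty set and the sets $U(i,\xi)$ for all of its addresses. Other agents have only the empty action. We may tell each leaf the addresses of its actions and assume that it outputs an address.

Following the pointers from the root gives every node a *true address*. Let $Z$ be the set of resources labeled shared at the true address of some node. The true actions of the leaves cover $\mathcal R\setminus Z$.

Along true addresses, a resource is labeled shared at $z$ with probability at most $q/k(z)$, and otherwise passes to a uniformly random child. By (13),

$$
\mathbb E|Z|\le2|\mathcal R|/q,\qquad\mathbb E\,\mathrm{OPT}\ge|\mathcal R|/2 .\tag{14}
$$

**Step 2: false actions add little.** For a leaf $i$, let $p_i$ be the product of $1/(k(z)+q-1)$ over its proper ancestors, so that $\sum_ip_i\le1$. Condition on all pointers. The resources are then independent, and each belongs to any given $U(i,\xi)$ with probability $p_i$.

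Suppose that $\xi$ is false, and first departs from the true address at a node $z'$. Given that a resource lies in $U(i,\xi)$, it was labeled shared at the true address of the parent of $z'$ with probability $1-1/q$. Hence a resource lies in $U(i,\xi)\setminus Z$ with probability at most $p_i/q$.

There are at most $nN^n$ pairs $(i,\xi)$. By Hoeffding's inequality, the probability that some $|U(i,\xi)\setminus Z|$ exceeds its conditional mean by more than $|\mathcal R|/(qn)$ is at most

$$
nN^n\exp\big(-2|\mathcal R|/(qn)^2\big)\le1/q .
$$

Outside this event,

$$
\mathrm W(a)\le|Z|+|\mathcal R|\Big(\frac2q+\sum_ip_i\,\mathbf 1[i\text{ outputs its true address}]\Big).\tag{15}
$$

We show below that each leaf outputs its true address with probability at most $1/q$. Together with (14), (15) and $\mathrm W\le|\mathcal R|$, this gives $\mathbb E\,\mathrm W(a)\le6|\mathcal R|/q\le(12/q)\,\mathbb E\,\mathrm{OPT}$, which proves the lemma.

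**Step 3: who knows each pointer.** Fix a leaf $i$, and let $z_0,\dots,z_h=i$ be its path from the root. For $1\le l\le h$, let $Q_l$ be the set of leaves in the subtree of $z_{l-1}$ but not in that of $z_l$. Let $f_l=f(z_l,\cdot)$, which is a uniformly random function from $[N]^{l-1}$ to $[N]$. The true address $(X_1,\dots,X_h)$ of $i$ satisfies $X_l=f_l(X_{<l})$.

We claim that there is a random variable $\omega$, independent of $(f_1,\dots,f_h)$, with two properties. The input of each agent in $Q_l$ is a function of $(\omega,f_l)$. Every other input, including that of $i$, is a function of $\omega$.

Given $V(z_l,\xi)$, each of its elements has the label $z_l$ with probability $1/q$. The $N$ sets $U(z_l,\xi m)$ are therefore independent and identically distributed subsets of $V(z_l,\xi)$, whatever the pointer is. So all the sets $V(z_l,\cdot)$ and $U(z_l,\cdot)$ along the path can be generated first, without using $f_1,\dots,f_h$, and included in $\omega$.

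The labels at $(z_{l-1},\xi)$ are then recovered from $f_l$. The resources of $U(z_l,\xi f_l(\xi))$ receive the label $z_l$, and the rest of $V(z_l,\xi)$ is shared. Each remaining resource receives a uniformly random other child. Everything below those other children is generated from these labels and fresh randomness. Including this randomness in $\omega$ proves the claim.

We also include the randomness of the protocol in $\omega$, and fix $\omega$ from now on.

**Step 4: ordering the messages.** An *event* is a pair $(v,t)$ of an agent and a step. Write $(v,t)\preceq(v',t')$ if $t+d(v,v')\le t'$. The *rank* of an event $e$ is the largest $l\ge0$ for which there is a chain $e_1\preceq\dots\preceq e_l\preceq e$ with each $e_{l'}$ at an agent of $Q_{l'}$. Rank is monotone under $\preceq$, and no event of rank $l$ takes place in $Q_{l+1}$.

Put $Q_{h+1}=\{i\}$. The distance from $Q_l$ to $Q_{l+1}$ is at least the separation of $z_{l-1}$, and these separations sum to at least $T$. A chain of events spans at most $T-1$ hops. Hence $(i,T)$ has rank less than $h$.

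Let $\Pi_l$ consist of the messages sent at events of rank less than $l$. The output of $i$ is a function of $\Pi_h$.

The equality $\Pi_l=\pi$ holds exactly when each of these events, given the incoming messages listed in $\pi$, produces the outgoing messages listed in $\pi$. Each such condition involves at most one of $f_1,\dots,f_h$. Fixing $X_{<l}$ also imposes separate conditions on separate functions. Consequently, $f_1,\dots,f_h$ remain independent given

$$
H_l=(\Pi_l,X_{<l}).
$$

Passing from $H_l$ to $H_{l+1}$ reveals $X_l$ and the messages of rank $l$. Neither imposes a condition on $f_{l+1}$. Thus $f_{l+1}$ has the same conditional law given $H_{l+1}$ as given $H_l$.

**Step 5: the pointers remain hidden.** Let $\eta_l$ be the expected total variation distance between the law of $X_l$ given $H_l$ and the uniform law on $[N]$. No event of rank $0$ takes place in $Q_1$, so $\eta_1=0$.

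For $l<h$ and $m\in[N]$, let $\nu(m)\in[0,1]$ be the distance from uniform of the law of $f_{l+1}(X_{<l},m)$ given $H_l$. By Step 4,

$$
\eta_{l+1}=\mathbb E\,\nu(X_l)\le\eta_l+\frac1N\sum_{m=1}^N\mathbb E\,\nu(m).
$$

Given $X_{<l}$, the $N$ values $f_{l+1}(X_{<l},m)$ are independent and uniform. Their conditional mutual informations with $\Pi_l$ therefore sum to at most the entropy of $\Pi_l$, which is at most $L$. Pinsker's inequality and Jensen's inequality give $\eta_{l+1}\le\eta_l+\sqrt{L/N}$.

Since $h\le n$, it follows that $\eta_h\le n\sqrt{L/N}=1/(2q)$. Agent $i$ therefore names $X_h$ with probability at most $1/N+\eta_h\le1/q$, as required. ∎

### D. Proofs of Theorems 1 and 2

*Upper bounds.* For Theorem 1, apply Proposition 2 with $\alpha=1$ and $1/\varepsilon=\lceil30/(1-1/e-\rho)\rceil$, and recall that $\Gamma\ge1$. For Theorem 2, apply it with $\alpha=(5\rho)^{-1/2}\ge2$ and $\varepsilon=1/10$.

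*Lower bounds.* Suppose that a $T$-step protocol has guarantee $\rho$ on unweighted coverage instances. Let $q=\lfloor12/\rho\rfloor+1$, so that $12/q<\rho$ and $q\le13/\rho$. Lemma 2 gives $S(\mathcal I)<T$. Lemma 1 then gives

$$
\Gamma_{q^4}(\mathcal G)\le375\,T,\qquad D\le7q^2T .
$$

Since $\Gamma_\alpha$ is nonincreasing in $\alpha$, the first inequality proves Theorem 2.

For Theorem 1, put $\alpha=q^4$. If $s\le\log\alpha$, then $\psi_1(s)\le1+\log\alpha$. If $s>\log\alpha$, then $\log(1+s)\ge1$, and so $\log(\alpha+s)\le(1+\log\alpha)\log(1+s)$. In both cases,

$$
\psi_1(s)\le(1+\log\alpha)\big(1+\psi_\alpha(s)\big).
$$

The integrand in (2) vanishes for $r\ge D$. Hence

$$
\Gamma(\mathcal G)\le(1+\log\alpha)\big(D+\Gamma_\alpha(\mathcal G)\big)\le(1+4\log q)(7q^2+375)\,T ,
$$

and the factor multiplying $T$ depends only on $\rho$. ∎
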